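# How far matching forests can be generalized: valuated delta-matroids and a hardness dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A matching forest in a mixed graph is an edge set in which no two edges share a head and no cycle occurs. Takazawa proved that weighted matching forests induce a valuated delta-matroid, and he gave an $O(n^3)$-time optimization algorithm. We determine what can take the place of the acyclicity condition. We consider all classes of edge sets without shared heads that are closed under isomorphism, edge deletion and disjoint union.

Such a class always induces a valuated delta-matroid if and only if, apart from a possible ban on undirected edges, it is defined by a bound on the out-degrees or by an arbitrary set of permitted cycle lengths. For these classes, and for two further families given by degree bounds, the maximum-weight problem can be approximated within every fixed factor $1-\varepsilon$ in polynomial time. For every other class we construct a gadget showing that the problem is APX-hard. For classes with finitely many obstructions, this is a dichotomy between polynomial-time solvability and APX-hardness. We also exhibit a class that induces valuated delta-matroids and is NP-hard to optimize exactly.

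## 1 Introduction

Let $G=(V,E,A)$ be a loopless mixed graph with undirected edges $E$ and arcs $A$, and let $n=|V|$. The word *edge* refers to both kinds. An arc $uv$ has *tail* $u$ and *head* $v$. Both ends of an undirected edge are its heads. An edge set $F$ *covers* the heads of its edges, and $R(F)$ denotes the set of uncovered vertices, or *roots*. We identify $F$ with the graph it forms, ignoring isolated vertices, and we write $F+e$ and $F-e$ for adding and deleting an edge.

We call $F$ a *matching pseudoforest* if no two of its edges have a common head. Counting heads shows that each component of $F$ has one of three shapes:

- an arborescence;
- an undirected edge with arborescences growing from its ends;
- a directed cycle, of length at least two, with arborescences growing from its vertices.

A *matching forest* has no component of the third shape. A *branching* has only components of the first.

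Throughout the paper, a *class* is a family $\mathcal P$ of matching pseudoforests that contains the empty graph and is closed under isomorphism, edge deletion and vertex-disjoint union. A *$\mathcal P$-set* in $G$ is an edge set of $G$ belonging to $\mathcal P$. An *obstruction* is an inclusionwise minimal matching pseudoforest outside $\mathcal P$. Obstructions are connected, and a matching pseudoforest belongs to $\mathcal P$ exactly when it contains no obstruction.

For a fixed class $\mathcal P$, the problem $\mathrm{Max}(\mathcal P)$ asks for a maximum-weight $\mathcal P$-set in a given weighted mixed graph $(G,w)$.

### 1.1 Background

Giles [9] introduced matching forests and solved the weighted problem in polynomial time. Schrijver [20] proved that the associated linear system is totally dual integral. Takazawa [22] proposed delta-matroids as an explanation of this tractability.

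A nonempty family $\mathcal F\subseteq 2^V$ is a *delta-matroid* if it satisfies

**(DM)** for all $S_1,S_2\in\mathcal F$ and $s\in S_1\triangle S_2$, some $t\in S_1\triangle S_2$ has $S_1\triangle\{s,t\}\in\mathcal F$.

Following [22], a function $f:2^V\to\mathbf R\cup\{-\infty\}$ with at least one finite value is a *valuated delta-matroid* if it satisfies

**(V-SDM)** for all $S_1,S_2$ of finite value and $s\in S_1\triangle S_2$, some $t\in S_1\triangle S_2$ has
$$f(S_1\triangle\{s,t\})+f(S_2\triangle\{s,t\})\ge f(S_1)+f(S_2).$$

Both axioms allow $t=s$. For a class $\mathcal P$ and a weighted mixed graph, put
$$f_{\mathcal P}(S)=\max\{w(F)\mid F\text{ is a }\mathcal P\text{-set},\ R(F)=S\},$$
where $\max\emptyset=-\infty$. We use the following result.

**Theorem 1** (Takazawa [22, Theorems 2 and 13]). *If $\mathcal P$ is the class of matching forests, then $f_{\mathcal P}$ is a valuated delta-matroid for every $(G,w)$, and $\mathrm{Max}(\mathcal P)$ is solvable in $O(n^3)$ time.*

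Later work has studied the exchange axiom itself [3], equitable partitions into matching forests [12, 23], and extensions of branchings to larger in-degrees [10, 24]. We ask instead which other classes satisfy the two conclusions of Theorem 1.

There are parallel questions for undirected graphs. Packings of edges and arbitrary prescribed factor-critical subgraphs retain the matroid structure of matchings [6]. The degree sequences of 2-matchings without cycles of length at most $k$ always form a jump system precisely when $k\le4$ [14]. Families of graphs or digraphs that define matroids in every host have been studied since [21, 17].

General hardness theorems are known for node deletion [15] and for packing a fixed graph [13]. Closer to our setting, APX-hardness is known for spanning star forests [18], and for cycle covers with almost any prescribed set of cycle lengths [16]. To our knowledge, no classification has been given even for the subclasses of branchings.

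### 1.2 Contributions

The answer involves four families of classes. They consist of the matching pseudoforests satisfying the conditions below.

| Class | Parameter | Condition |
|---|---|---|
| $\mathcal C_L$ | $L\subseteq\{2,3,\dots\}$ | every directed cycle has its length in $L$ |
| $\mathcal O_b$ | integer $b\ge0$ | every vertex is the tail of at most $b$ arcs |
| $\mathcal D_b$ | integer $b\ge1$ | every vertex is incident with at most $b$ edges |
| $\mathcal N_b$ | integer $b\ge1$ | every vertex has at most $b$ neighbours |

The *directed part* of a class consists of its members without undirected edges. A class is *standard* if it appears in the table or is the directed part of one that does. Matching forests form the class $\mathcal C_\emptyset$.

Our first result gives the exact range of the structural half of Theorem 1.

**Theorem 2.** *For a class $\mathcal P$, the following are equivalent.*

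(i) *In every mixed graph, the root sets of the $\mathcal P$-sets form a delta-matroid.*

(ii) *For every weighted mixed graph, $f_{\mathcal P}$ is a valuated delta-matroid.*

(iii) *$\mathcal P$ is some $\mathcal C_L$ or $\mathcal O_b$, or the directed part of one of these.*

No assumption is made on $L$. In fact, the permitted cycles may be chosen individually (Theorem 7). By contrast, among the classes considered here, a positive out-degree bound tolerates no restriction on cycles at all.

Our main result is the corresponding lower bound for optimization. A *sink* of $G$ is a vertex that is the tail of no arc. The *projection* of $f:2^V\to\mathbf R\cup\{-\infty\}$ to $U\subseteq V$ is the function $S\mapsto\max\{f(S')\mid S'\cap U=S\}$ on $2^U$. Let $f^{\rm sink}_{\mathcal P}$ be the projection of $f_{\mathcal P}$ to the sinks.

**Theorem 3.** *Let $\mathcal P$ be a class.*

(i) *If $\mathcal P$ is standard, then $f^{\rm sink}_{\mathcal P}$ is always a valuated delta-matroid. For every fixed $\varepsilon>0$, $\mathrm{Max}(\mathcal P)$ has a polynomial-time $(1-\varepsilon)$-approximation algorithm.*

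(ii) *If $\mathcal P$ is not standard, then $f^{\rm sink}_{\mathcal P}$ violates* (V-SDM) *for some weighted mixed graph, and $\mathrm{Max}(\mathcal P)$ is APX-hard. Hardness holds for graphs of bounded degree with bounded positive integer weights, the bounds depending on $\mathcal P$.*

Thus, unless P = NP, the exchange axiom on sinks characterizes approximability to arbitrary precision. It does not characterize exact solvability.

**Theorem 4.** *$\mathrm{Max}(\mathcal P)$ is solvable in polynomial time if $\mathcal P$ is $\mathcal O_b$, $\mathcal D_b$, $\mathcal N_b$, or $\mathcal C_L$ with $L$ finite or cofinite, or the directed part of one of these. For $L=\{2,5,8,\dots\}$, the problem $\mathrm{Max}(\mathcal C_L)$ is NP-hard, even in digraphs with unit weights.*

The obstructions of $\mathcal C_L$ are the directed cycles with length outside $L$. Theorems 3 and 4 therefore give the following.

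**Corollary 5.** *Suppose that a class $\mathcal P$ has finitely many obstructions, or that the cycles in its members have bounded length. Then $\mathrm{Max}(\mathcal P)$ is solvable in polynomial time if $\mathcal P$ is standard, and is APX-hard otherwise.*

In particular, every class of matching forests is APX-hard, with six exceptions: $\mathcal C_\emptyset$, the matchings $\mathcal O_0$, the matchings $\mathcal D_1$ of the underlying graph, and their directed parts.

We prove Theorem 2 in § 2. Theorems 3(i) and 4 are proved in § 3, and Theorem 3(ii) in § 4.

## 2 Delta-matroids and matching pseudoforests

We begin with a routine observation.

**Lemma 6.** *A projection of a valuated delta-matroid is a valuated delta-matroid.*

*Proof.* Given $S_1,S_2\subseteq U$ of finite value and $s\in S_1\triangle S_2$, choose $S_1',S_2'$ attaining their values. Let $t'$ be given by (V-SDM) for $S_1',S_2',s$. Take $t=t'$ if $t'\in U$, and $t=s$ otherwise. □

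Passing to the directed part of a class amounts to deleting the undirected edges of $G$. Positive results therefore carry over to directed parts.

### 2.1 Permitted cycles

**Theorem 7.** *Let $(G,w)$ be a weighted mixed graph and $\mathcal K$ any family of directed cycles in $G$. Let $f_{\mathcal K}(S)$ be the maximum weight of a matching pseudoforest with root set $S$ whose directed cycles all belong to $\mathcal K$. Then $f_{\mathcal K}$ is a valuated delta-matroid.*

The proof uses the contraction hierarchy of Chu and Liu [5] and Edmonds [7]. For $\mathcal K=\emptyset$, Lemmas 8 and 9 below are in substance the expansion step of their algorithm; see also [4]. The additional point is that a set best covered with a permitted cycle can be left out of all later contractions, and its cycle simulated by one new arc.

A *cover* of $X\subseteq V$ is a set of arcs with distinct heads that covers exactly $X$ and has all its directed cycles in $\mathcal K$. Let $\varphi(X)$ be the maximum weight of a cover of $X$. Splitting a cover according to heads gives
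$$\varphi(X\cup X')\le\varphi(X)+\varphi(X')\qquad(X\cap X'=\emptyset).\tag{1}$$

We grow a laminar family $\mathcal L$, starting with the singletons. For each member $Y$ with $\varphi(Y)$ finite, we fix a maximum-weight cover $B_Y$ of one of two kinds.

- $Y$ is *open* if $B_Y$ is a branching with exactly one arc entering $Y$ from outside. This arc is denoted by $a_Y$.
- $Y$ is *closed* if no arc of $B_Y$ enters $Y$ from outside.

A singleton of finite value is open. A *ring* is a cyclic sequence $Y_1,\dots,Y_k$ of $k\ge2$ disjoint open members such that the tail of $a_{Y_i}$ lies in $Y_{i-1}$ for each $i$.

While some maximal members form a ring, we add their union $Z$ to $\mathcal L$ and call it their *parent*. Lemma 8(ii) shows that $B_Z$ can then be chosen as required. The process ends after fewer than $n$ steps. Every non-maximal member is open.

Let $\mathcal L[X]$ be the partition of $X$ into the maximal members of $\mathcal L$ contained in $X$. If all of them have finite value, put $B(X)=\bigcup_{Y\in\mathcal L[X]}B_Y$.

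**Lemma 8.** *The following hold at every stage.*

(i) *If $X$ is a proper subset of a member $Z$, then $B(X)$ is a branching with all its tails in $Z$, and it is a maximum-weight cover of $X$.*

(ii) *If $Z$ has just been added and $\varphi(Z)$ is finite, then $Z$ has a maximum-weight cover of one of the following forms:*

- *$B(Z-v)+a$, where $a$ enters $Z$ from outside and has head $v$;*
- *$B(Z\setminus V(C))\cup C$, where $C\in\mathcal K$ lies inside $Z$.*

*Every set of either form is a cover of $Z$. The first form makes $Z$ open, and the second makes it closed.*

*Proof.* We first claim that, for any $X\subseteq V$, a ring $Y_1,\dots,Y_k$ in $\mathcal L[X]$ consists of maximal members of $\mathcal L$.

Suppose that $Y_i$ has a parent $P$. The tail of $a_{Y_i}$ lies in $P$, so $Y_{i-1}$ meets $P$. Since $Y_{i-1}$ is disjoint from $Y_i$, laminarity gives $Y_{i-1}\subsetneq P$. Hence the parent of $Y_{i-1}$ is contained in $P$. Going around the ring shows that all its members have parent $P$. Each $Y_{i-1}$ is then the predecessor of $Y_i$ in the ring that created $P$, so the two rings coincide. This gives $P\subseteq X$, contrary to $Y_i\in\mathcal L[X]$, and proves the claim.

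Each $B_Y$ has at most one arc entering $Y$. Thus a directed cycle of $B(X)$ that lies in no single $B_Y$ yields a ring in $\mathcal L[X]$.

(i) The members of $\mathcal L[X]$ have parents contained in $Z$. They are therefore open, and all tails of $B(X)$ lie in $Z$. By the claim, $B(X)$ has no directed cycle. Its weight is $\sum_{Y\in\mathcal L[X]}\varphi(Y)$, which is at least $\varphi(X)$ by (1).

(ii) By (i), a set of the first form is a branching whose only arc entering $Z$ is $a$. A set of the second form has no arc entering $Z$, and its only cycle is $C$.

Now take any maximum-weight cover $B$ of $Z$. If $B$ has an arc $a$ entering $Z$, with head $v$, replace $B-a$ by $B(Z-v)$. Otherwise $B$ contains a directed cycle $C$, and we replace $B\setminus C$ by $B(Z\setminus V(C))$. By (i), the weight does not decrease. □

From now on, $\mathcal L$ is the final family.

**Lemma 9.** *For every $X\subseteq V$, we have $\varphi(X)=\sum_{Y\in\mathcal L[X]}\varphi(Y)$. If this value is finite, then $B(X)$ is a maximum-weight cover of $X$, and each of its directed cycles lies in a single $B_Y$.*

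*Proof.* If some summand is $-\infty$, use (1). Otherwise, the claim in the previous proof and the stopping rule show that $\mathcal L[X]$ contains no ring. Each cycle of $B(X)$ therefore lies in one $B_Y$ and belongs to $\mathcal K$. So $B(X)$ is a cover, and (1) shows that it is optimal. □

Closed members are maximal, and hence pairwise disjoint. Construct $G^+$ from $G$ by adding a vertex $r$ and, for each closed member $Z$, an arc $rv_Z$ of weight
$$\varphi(Z)-\varphi(Z-v_Z).$$
Here $v_Z\in Z$ is arbitrary. The weight is finite by Lemma 8(i).

**Lemma 10.** *For every $X\subseteq V$, the maximum weight of a branching in $G^+$ covering exactly $X$ equals $\varphi(X)$.*

*Proof.* Denote this maximum by $\varphi^+(X)$.

Suppose that $\varphi(X)$ is finite. For each closed $Z\in\mathcal L[X]$, replace $B_Z$ in $B(X)$ by $B(Z-v_Z)+rv_Z$. The weight is unchanged. A cycle meeting such a $Z$ would stay in $Z$ when traced backwards, which Lemma 8(i) excludes. Other cycles are excluded by Lemma 9. Hence $\varphi^+(X)\ge\varphi(X)$.

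The function $\varphi^+$ also satisfies (1). By Lemma 9, it therefore suffices to prove $\varphi^+(Y)\le\varphi(Y)$ for $Y\in\mathcal L$.

A branching that covers exactly $Y$ and uses no new arc is a cover of $Y$. Otherwise it uses exactly one new arc $rv_Z$, where $v=v_Z\in Y\subseteq Z$. Every member contained in $Z-v$ lies in $Y-v$ or in $Z\setminus Y$. So Lemma 9 gives $\varphi(Z-v)=\varphi(Y-v)+\varphi(Z\setminus Y)$, with all terms finite. The weight of the branching is thus at most
$$\varphi(Z)-\varphi(Z-v)+\varphi(Y-v)=\varphi(Z)-\varphi(Z\setminus Y)\le\varphi(Y),$$
by (1). □

*Proof of Theorem 7.* The value $f_{\mathcal K}(S)$ is the maximum of $w(M)+\varphi(X)$ over matchings $M\subseteq E$ and sets $X$ such that $X$ and the vertex set of $M$ partition $V\setminus S$. By Lemma 10, it is the maximum weight of a matching forest in $G^+$ with root set $S\cup\{r\}$. The vertex $r$ is always a root, so Theorem 1 and Lemma 6 apply. □

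### 2.2 Degree bounds

The degree-bounded classes are handled by the usual vertex splitting.

**Lemma 11.** *For $\mathcal P=\mathcal O_b$, the function $f_{\mathcal P}$ is a valuated delta-matroid. For $\mathcal P=\mathcal D_b$ or $\mathcal N_b$, the function $f^{\rm sink}_{\mathcal P}$ is one. In all three cases, $\mathrm{Max}(\mathcal P)$ is solvable in polynomial time.*

*Proof.* Let $I=\{1,\dots,b\}$ for $\mathcal O_b$, and $I=\{0,\dots,b-1\}$ for $\mathcal D_b$. Form an undirected graph with vertices $v^i$ for $v\in V$ and $i\in I\cup\{0\}$. Represent an undirected edge $uv$ by $u^0v^0$, and an arc $uv$ by the edges $u^iv^0$ for $i\in I$. Each copy keeps the original weight.

Every matching of this graph gives a $\mathcal P$-set of the same weight, and every $\mathcal P$-set arises in this way. A vertex $v$ is covered exactly when $v^0$ is matched. This holds for all vertices in the case of $\mathcal O_b$, and for all sinks in the case of $\mathcal D_b$. Now apply Theorem 1 to this graph without arcs, and then Lemma 6.

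For $\mathcal N_b$, add an undirected edge $uv$ for each pair of opposite arcs $uv,vu$, with the sum of their weights. Replacing 2-cycles by the new edges turns $\mathcal N_b$-sets of $G$ into $\mathcal D_b$-sets of the new graph. The reverse replacement turns $\mathcal D_b$-sets into $\mathcal N_b$-sets. Weights, root sets and sinks are preserved. □

### 2.3 Proof of Theorem 2

A *leaf arc* of a matching pseudoforest is an arc whose head has degree one. A *$k$-star* consists of $k$ arcs with a common tail and distinct heads.

Theorem 7 and Lemma 11 give (iii)⇒(ii), and (ii)⇒(i) is immediate. Assume (i).

First, let $T$ be an obstruction containing an undirected edge $e=pq$ and an arc $a$ with head $v$. In the graph $T$, we have $R(T-e)=\{p,q\}$ and $R(T-a)=\{v\}$. Apply (DM) to these sets with $s=p$. One of $\{q\}$, $\emptyset$, $\{q,v\}$ must then be the root set of a $\mathcal P$-set. But $p$ and $q$ can only be covered together, and only $T$ itself has no root. This contradiction shows that the only possible obstruction with an undirected edge is the single edge.

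Next, let $H$ be a matching pseudoforest without undirected edges. Identify its arcs with their heads. Since (DM) is invariant under complementation, the $\mathcal P$-sets in $H$ form a delta-matroid closed under taking subsets.

Such a family is a matroid. Indeed, let $I,J$ be members with $|I|<|J|$. Applying (DM) to $J$, $I$ and $s\in I\setminus J$ decreases $|I\setminus J|$, without decreasing $|J|$ or enlarging $J\setminus I$. Repeating this yields a member $J'$ with $I\subsetneq J'\subseteq I\cup J$.

The circuits of this matroid are the obstructions contained in $H$. We use strong circuit elimination: if $T,T'$ are circuits, $e\in T\cap T'$ and $a\in T\setminus T'$, then $(T\cup T')-e$ contains a circuit through $a$.

*Every obstruction that is an arborescence is a star.* Suppose that such an obstruction $T$ has a non-leaf arc $e$. Take a copy $T'$ and identify one of its leaf arcs with $e$. Continue identifying backwards along the two paths from the roots, for as long as both paths last. The union is an arborescence. Choose $a\in T$ below $e$. A circuit through $a$ that avoids $e$ is connected, so it lies in the part of $T$ below $e$. This contradicts the minimality of $T$.

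*Suppose that the $(b+1)$-star is an obstruction.* Let $T$ be an obstruction with a directed cycle, and let $e=uv$ be an arc of that cycle. Then $T\in\mathcal O_b$. Add leaf arcs at $u$ until its out-degree is $b+1$. The star at $u$ and $T$ are distinct circuits containing $e$. Yet deleting $e$ leaves a branching in $\mathcal O_b$, which contains no circuit. Hence no such $T$ exists, and $\mathcal P$ is $\mathcal O_b$ or its directed part.

*Suppose that no star is an obstruction.* Then all branchings belong to $\mathcal P$. Let $T$ be an obstruction with a directed cycle and a leaf arc $a$. Add a leaf arc $a'$ with the same tail. Eliminating a cycle arc from $T$ and $T-a+a'$ gives a circuit inside a branching, a contradiction. So every obstruction is a directed cycle or the single undirected edge, and $\mathcal P$ is some $\mathcal C_L$ or its directed part. □

## 3 Algorithms for the standard classes

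By Lemma 11, only $\mathcal C_L$ remains. We may keep just the heaviest of any parallel arcs. Let $\mathcal K$ be the family of directed cycles with length in $L$.

### 3.1 Algorithm description

**Step 1.** Construct $\mathcal L$ as in § 2.1. When a set $Z$ is added, take as $B_Z$ the heaviest of the following candidates:

- the sets $B(Z-v)+a$ of Lemma 8(ii);
- a maximum-weight cover of $Z$ that uses only arcs inside $Z$ and has exactly one directed cycle.

If there is no candidate, record $\varphi(Z)=-\infty$.

**Step 2.** Construct $G^+$ and find a maximum-weight matching forest $M\cup B$ in it, where $M\subseteq E$ and $B$ consists of arcs.

**Step 3.** Return $M\cup B(X)$, where $X$ is the set covered by $B$.

### 3.2 Validity and complexity

Lemmas 8–10 show that the output is optimal. Everything takes polynomial time, except possibly the fewer than $n$ computations of the second candidate in Step 1.

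*Proof of Theorem 4.* If $L$ is finite, enumerate the permitted cycles $C$ inside $Z$ and compare the sets $B(Z\setminus V(C))\cup C$. By Lemma 8(i), this finds the second candidate.

Suppose that $L$ contains all integers from $k\ge2$ on. Cycles shorter than $k$ are enumerated as before. For the others, consider each directed path $v_1,\dots,v_k$ inside $Z$. Find a maximum-weight spanning arborescence of $Z$ that is rooted at $v_k$ and contains the subpath $v_1,\dots,v_{k-1}$, if one exists. The subpath is enforced by deleting all other arcs with the same heads. Then add $v_{k-1}v_k$.

The result has exactly one directed cycle, and this cycle passes through $v_k$. Tracing it backwards visits $v_{k-1},\dots,v_1$, so its length is at least $k$. Conversely, every cover inside $Z$ whose only cycle has length at least $k$ is of this form for some path. Thus the second candidate is found in polynomial time.

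For the hardness claim, we use the subdivision idea familiar from cycle-length problems [1]. Given distinct vertices $s_1,t_1,s_2,t_2$ in a digraph, it is NP-complete to decide whether there are vertex-disjoint directed paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [8].

Replace each arc by a path of three arcs, and add the arcs $t_1s_2$ and $t_2s_1$. A directed cycle has length $2$ modulo $3$ exactly when it uses both added arcs. Such a cycle exists exactly when the two paths do, and it lies in the strong component $K$ containing $s_1$.

A $\mathcal C_L$-set in $K$ with $|V(K)|$ arcs has no root, and so it contains a permitted cycle. Conversely, strong connectivity extends any permitted cycle to such a set. □

*Proof of Theorem 3(i).* The statement about $f^{\rm sink}_{\mathcal P}$ follows from Theorem 7 and Lemmas 6 and 11.

For the approximation of $\mathrm{Max}(\mathcal C_L)$, discard the edges of nonpositive weight. Fix an integer $k\ge\max\{2,1/\varepsilon\}$, and solve the problem exactly for $L'=L\cap\{2,\dots,k\}$. The cycles of an optimal $\mathcal C_L$-set are disjoint. Deleting a lightest arc from each cycle longer than $k$ gives a $\mathcal C_{L'}$-set and loses at most a $1/k$ fraction of the weight. □

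### 3.3 Remarks

The approximation algorithm depends on $L$ only through the finite set $L'$. We do not determine the exact complexity of $\mathrm{Max}(\mathcal C_L)$ for all $L$. By the strong-component argument above, this problem includes deciding whether a digraph has a cycle with length in $L$. That is already a deep problem for the even lengths [19].

## 4 A lower bound for all other classes

In this section we prove Theorem 3(ii). We construct a gadget with exactly two optimal states, which differ at three sinks. Obtaining such a three-way coupling from a failure of the exchange axiom is an idea used by Feder [25] for constraint satisfaction. Here the task is to find the gadget in an arbitrary nonstandard class.

### 4.1 Tied pairs

Two distinct $\mathcal P$-sets $F_1,F_2$ in $G$ form a *tied pair* if, for some integer weights, they are the only maximum-weight $\mathcal P$-sets. A *signal* is a sink of $G$ covered by exactly one of them. We call $\mathcal P$ *wild* if some tied pair has at least three signals.

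To *offer* an edge $h$ means to add it to $G$, together with any new ends. Each $F_i$ *accepts* $h$ and becomes $F_i+h$ if $F_i+h\in\mathcal P$. Otherwise it *rejects* $h$ and stays unchanged.

**Lemma 12.**

(i) *If $e\in F\in\mathcal P$, then $(F,F-e)$ is tied in the graph $F$.*

(ii) *A tied pair remains tied after an offer.*

(iii) *If $e,e'$ are distinct edges of an obstruction $T$, then $(T-e',T-e)$ is tied in $T$.*

*Proof.* (i) Give $e$ weight $0$ and all other edges weight $1$.

(ii) Let $w$ witness the tie, with optimum value $W$. By symmetry, assume that there is an edge $e\in F_1\setminus F_2$. Put $\alpha_i=1$ if $F_i$ accepts $h$, and $\alpha_i=0$ otherwise. Multiply $w$ by $3$, add $\alpha_2-\alpha_1$ to the weight of $e$, and give $h$ weight $1$.

Both updated sets have weight $3W+\alpha_2$, and each is the unique best $\mathcal P$-set with its restriction to the old edges. A $\mathcal P$-set with any other restriction has weight at most $3(W-1)+2<3W$.

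(iii) Start with $(T-e',T-e'-e)$ and offer $e'$. □

**Lemma 13.** *If $\mathcal P$ is wild, then the conclusions of Theorem 3(ii) hold.*

*Proof.* Take a tied pair with three signals, with weights $w$ and optimum value $W$. Then $f^{\rm sink}_{\mathcal P}$ has exactly two maximizers, and they differ in at least three elements. Applying (V-SDM) to them would produce a third maximizer. So (V-SDM) fails.

For hardness, note that a sink is a head of every edge incident with it. Thus a matching pseudoforest has at most one edge at each sink. When graphs are glued at sinks, a $\mathcal P$-set of the result is precisely a union of $\mathcal P$-sets of the pieces in which no glued vertex is covered twice.

We first arrange that $F_1$ covers all three signals. If neither set does, we may assume that $F_1$ covers $p_1,p_2$ and $F_2$ covers $p_3$. Take a second copy, marked by primes, and identify $p_3$ with $p_1'$. Add $1$ to the weight of every edge at the identified vertex. The only $\mathcal P$-sets of the maximum weight $2W+1$ are $F_1\cup F_1'$ and $F_2\cup F_2'$. The first covers $p_1,p_2,p_2'$, and the second covers none of these.

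So assume that $F_1$ covers three signals, which we call *terminals*. Give each edge $e$ the weight $3w(e)$ plus the number of terminals among its heads. Then $F_1$ has weight $3W+3$ and $F_2$ has weight $3W$. Every other $\mathcal P$-set has weight at most $3(W-1)+3=3W$.

Maximum three-dimensional matching is APX-hard even if each element lies in at most three triples. In particular, it is NP-hard to approximate within some constant factor [11, 2]. Take such an instance with $N$ triples and optimum $\nu$. Each triple meets at most six others, so $N\le7\nu$.

For each triple, take a copy of the gadget and identify its terminals with the three elements. In any $\mathcal P$-set, the copies in state $F_1$ correspond to disjoint triples. If there are $k$ such copies, the weight is at most $3WN+3k$. Conversely, any $k$ disjoint triples give exactly this weight, by using $F_2$ in the other copies.

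The optimum is therefore $3WN+3\nu$. A $(1-\varepsilon)$-approximate solution yields at least
$$\nu-\varepsilon(WN+\nu)\ge\bigl(1-(7W+1)\varepsilon\bigr)\nu$$
disjoint triples. The gadget is fixed, so $W\ge0$, the degrees and the weights are bounded by constants. Edges of nonpositive weight can be deleted. □

It remains to prove the following.

**Proposition 14.** *A class that is not wild is standard.*

Fix a class $\mathcal P$ that is not wild. Let $b\in\{0,1,\dots,\infty\}$ be the supremum of the $k$ for which the $k$-star belongs to $\mathcal P$. If $b=0$, then $\mathcal P$ is $\mathcal O_0$ or its directed part. In the other cases, we repeatedly reach a contradiction by constructing three signals.

### 4.2 Unbounded stars

Let $b=\infty$. Suppose that an obstruction $T$ has a leaf arc $a$ with tail $u$, and an edge $e\ne a$ with the following property:

(∗) $T-e$ stays in $\mathcal P$ when two new leaf arcs are added at $u$.

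Start with $(T-a,T-e)$ and offer these two arcs. The first set rejects each of them, since accepting would create a copy of $T$. The second set accepts both. Their heads and the head of $a$ are three signals, a contradiction.

If $T$ is an arborescence, it is not a star. Choose $a$ to be a deepest leaf arc and $e$ to be the arc entering $u$. The component of $T-e$ at $u$ is a star, so (∗) holds. Hence no obstruction is an arborescence, and all branchings belong to $\mathcal P$.

For any other obstruction with a leaf arc, choose $e$ to be its undirected edge or an arc of its cycle. Then $T-e$ is a branching, so (∗) holds again.

Thus no obstruction has a leaf arc. Every obstruction is a directed cycle or the single undirected edge, and $\mathcal P$ is some $\mathcal C_L$ or its directed part.

### 4.3 Bounded stars

Let $1\le b<\infty$, so that $\mathcal P\subseteq\mathcal O_b$. We use two operations on the current tied pair $(F_1,F_2)$.

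**Probing a vertex $x$.** Offer arcs from $x$ to new vertices, one at a time, until one of them is not accepted by both sets. This takes at most $b+1$ offers. If one set accepts every offered arc, the head of the last arc is a new signal.

**Tapping a vertex $u$.** Suppose that $F_i$ covers $u$, and that the other set $F_j$ would accept an arc $zu$ from a new vertex $z$. Offer $zu$, which $F_i$ rejects, and then probe $z$.

Tapping always creates a new signal. Indeed, if both sets have accepted $k$ arcs of the probe, then $z$ has out-degree $k+1\le b$ in $F_j$. Accepting the next arc would give $F_i$ a $(k+1)$-star as its component at $z$. So $F_i$ accepts every arc of the probe.

A tap adds only a separate star to $F_i$. It adds $zu$ and some leaf arcs at $z$ to $F_j$. In particular, branchings remain branchings. In the constructions below, no edge is ever offered at a signal that has already been counted.

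**Step 1: Arborescences.** A *broom* consists of an arc $xu$ and $b$ leaf arcs leaving $u$. We claim that the only arborescences that can be obstructions are the $(b+1)$-star and the broom.

Let $T$ be an arborescence that is an obstruction and has a non-leaf arc $e=xu$. Let $T_u$ be the part below $e$, and choose a leaf arc $a\in T_u$. Start with $(F_1,F_2)=(T-a,T-e)$. The head of $a$ is a signal.

Probe $x$. At each offer, the component of $F_2$ at $x$ together with the offered arc is isomorphic to a subgraph of $F_1$: the arc $e$ plays the role of the offered arc. So $F_2$ always accepts, and we obtain a second signal.

If $T\ne T_u+e$, then $T_u+zu$ is isomorphic to a proper subgraph of $T$. We can therefore tap $u$ and obtain a third signal.

Hence $T=T_u+e$, and this holds for every non-leaf arc $e$. It follows that $T_u$ is a $d$-star with $1\le d\le b$. If $d<b$, offer a new leaf arc at $u$. The set $F_2$ accepts it. The set $F_1$ rejects it, since accepting would create a copy of $T$. This is a third signal. So $d=b$, proving the claim.

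Put $\mathcal B=\mathcal D_b$ if the broom is an obstruction, and $\mathcal B=\mathcal O_b$ otherwise. We have shown that
$$\text{a branching belongs to }\mathcal P\text{ if and only if it belongs to }\mathcal B.\tag{2}$$
Consequently, suppose that $F_j$ is a branching and that $u$ is covered only by $F_i$. Then $u$ can be tapped whenever $\mathcal B=\mathcal O_b$ or $u$ has degree less than $b$ in $F_j$.

**Step 2: Undirected edges.** Suppose that an obstruction $T\in\mathcal B$ contains an undirected edge $e=pq$ and at least one arc. Choose a leaf arc $a$ and start with $(T-a,T-e)$.

The second set is a branching that covers neither $p$ nor $q$. If $\mathcal B=\mathcal D_b$, both vertices have degree less than $b$ in it. Tap $p$ and $q$. Together with the head of $a$, this gives three signals. So no such obstruction exists.

**Step 3: Directed cycles.** Suppose that an obstruction $T\in\mathcal B$ has a directed cycle. Let $e=xu$ and $e'=uv$ be consecutive arcs on it, where $x=v$ is allowed. Start with the two branchings $(F_1,F_2)=(T-e',T-e)$.

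Only $F_1$ covers $u$, and only $F_2$ covers $v$. Each of these vertices has lost an incident edge in the set that does not cover it. So both can be tapped, which gives two signals.

After the taps, $x$ has the same degree and out-degree in $F_1$ as in $T$. If $x=v$, this is because the arc added by the tap replaces $e'$. In $F_2$, both numbers are smaller by one. By (2), $F_2$ accepts every arc when we probe $x$. This gives a third signal, so no such obstruction exists.

Steps 1–3 show that
$$\text{the only possible obstruction in }\mathcal B\text{ is the single undirected edge.}\tag{3}$$
If $\mathcal B=\mathcal O_b$, then $\mathcal P$ is $\mathcal O_b$ or its directed part. Assume from now on that $\mathcal B=\mathcal D_b$.

**Step 4: Neighbours.** Let $J$ consist of an undirected edge $e=pq$ and $b$ leaf arcs leaving $p$. Suppose that $J\in\mathcal P$, and let $a$ be one of its arcs.

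Start with $(J-a,J-a-e)$ in the graph $J-a$. In the second set, $p$ and $q$ have degrees $b-1$ and $0$. Tap both vertices, and then offer $a$. The first set accepts. The second rejects by (2), since $p$ would have degree $b+1$. We have three signals, so $J\notin\mathcal P$.

In a matching pseudoforest, a vertex with $b+1$ neighbours gives a $(b+1)$-star, a broom or a copy of $J$. Hence $\mathcal P\subseteq\mathcal N_b$.

**Step 5: Cycles of length two.** Let $Q$ consist of opposite arcs $e=vu$ and $e'=uv$, together with $b-1$ leaf arcs leaving $u$. Every member of $\mathcal N_b\setminus\mathcal D_b$ contains a copy of $Q$. If $Q\notin\mathcal P$, then $\mathcal P\subseteq\mathcal D_b$, and (3) shows that $\mathcal P$ is $\mathcal D_b$ or its directed part.

Suppose that $Q\in\mathcal P$, and that $T\in\mathcal N_b$ is an obstruction other than the single undirected edge. By (3), we may assume $Q\subsetneq T$. The arcs of $T\setminus Q$ lie off the cycle, and they include a leaf arc $a$ of $T$. Start with $(F_1,F_2)=(Q-e',Q-e'-e)$ in the graph $Q-e'$, and proceed as follows.

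1. Tap $u$, which has degree $b-1$ in $F_2$. This gives a signal.
2. Offer $e'$. The set $F_1$ accepts, since $Q\in\mathcal P$. The set $F_2$ rejects by (2), since $u$ now has degree $b$ in it.
3. Tap $v$, which is covered only by $F_1$ and has degree $0$ in $F_2$. This gives a second signal.
4. Offer the arcs of $T\setminus Q$, with $a$ last.

In the last stage, $F_1$ accepts every arc except $a$, since $T$ is an obstruction. Adding all these arcs to $F_2$ gives a branching in which each vertex of $T$ has degree equal to its number of neighbours in $T$. By (2), $F_2$ accepts them all. The head of $a$ is therefore a third signal.

So no such $T$ exists, and $\mathcal P$ is $\mathcal N_b$ or its directed part. This proves Proposition 14. Together with Lemma 13, it proves Theorem 3(ii). □
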